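# ON THE RECONSTRUCTABLE DEPTH OF GRAPH NEURAL NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A graph neural network (GNN) *reconstructs* its input graph if every node embedding has a larger inner product with each neighbor than with each non-neighbor. We ask how many layers this property survives, and answer the question for linear GNNs on a random $D$-regular graph with $n$ nodes. Oversmoothing sets in after $O(\log n)$ layers. Nevertheless, for every fixed $D\ge9$, identity features reconstruct the whole graph up to depth $n^{2/3-o(1)}$ and fail beyond depth $n^{2/3}\log^2n$. The condition $D\ge9$ is sharp. Nearly orthogonal random features of width $d$ fail much earlier, at a sharp threshold proportional to $\log(nd)$. Subtracting their mean restores the exponent $2/3$ at width $O(\log n)$. The proofs rest on a new entrywise law, with relative error, at the spectral edge of random regular graphs.

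## 1 INTRODUCTION

Message-passing networks such as GCN (Kipf & Welling, 2017) and GIN (Xu et al., 2019) repeatedly mix the embedding of each node with those of its neighbors. The paper *On Reconstructability of Graph Neural Networks*, cited below as [ORG], asks when adjacency can be read from the inner products of the results. It studies identity features and proposes Nearly Orthogonal Random Features (NORF) as a low-dimensional substitute. Its proofs all concern a single layer.

Depth appears to work against reconstruction. On an expander, all embeddings approach a common vector exponentially fast (Oono & Suzuki, 2020). After logarithmically many layers, each receptive field is the whole graph, so counting walks in a tree-like neighborhood no longer describes the output. However, reconstructability depends only on the *order* of the inner products, and their convergence does not determine that order.

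In this paper, we find the depth at which the order is lost. Our contributions are as follows.

- **The depth exponent is $2/3$.** Identity features reconstruct a random regular graph of degree at least nine at all depths up to $n^{2/3-o(1)}$ simultaneously. Both the exponent and the degree condition are sharp (Theorem 3 and Proposition 1).
- **Deep networks separate NORF from identity features.** NORF fail at a logarithmic depth, whose leading constant we determine. Centering them removes the gap (Theorems 4 and 5).
- **The tree approximation outlives mixing.** Once the stationary part is removed, every entry of the propagation kernel agrees with its local tree prediction for $n^{2/3-o(1)}$ steps (Theorems 1 and 2).

## 2 RELATED WORKS

Besides [ORG], the closest work on reconstruction is Wu et al. (2024). They recover the edges of sparse graphs from similarities of linear GNN outputs on random features, with a width requirement that grows exponentially in the depth. Work on oversmoothing (Li et al., 2018; Oono & Suzuki, 2020) measures how fast embeddings collapse. Centering and rescaling are a known remedy for that collapse (Zhao & Akoglu, 2020). We determine how long they preserve the exact edge set.

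For random regular graphs of fixed degree, Lubetzky & Sly (2010) locate the mixing time, which is of order $\log n$. Bauerschmidt et al. (2019) and Huang & Yau (2024) approximate resolvent entries by their tree values. The additive error in the latter work is $n^{-c}$ for a small $c$. For our problem this reaches only a small power of $n$ in depth, since the relevant imaginary parts become as small as $n^{-1/3+o(1)}$. Huang et al. (2024) prove optimal eigenvalue rigidity and edge universality. He et al. (2025) show that finitely many edge eigenvectors converge in distribution to Gaussian waves near a fixed vertex. We need an estimate for all pairs of vertices at once, on all intermediate spectral scales.

Our proof uses the local law, rigidity and universality as inputs. It borrows the idea of resampling the boundary of a ball from Bauerschmidt et al. (2019), and that of expressing interior values through boundary values from He et al. (2025). We combine these with the ghost-sample symmetrization of Vapnik & Chervonenkis (1971). This gives relative error together with a failure probability small enough for a union bound.

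## 3 PRELIMINARY

Fix $D\ge3$ and put $q=D-1$. Let $G$ be a uniformly random simple $D$-regular graph on $n$ nodes, with adjacency matrix $A$. Fix a self-embedding weight $a\ge\sqrt D$. On features $X\in\mathbb R^{n\times d}$, the network of depth $k$ outputs the rows $h_x$ of
$$H^{(k)}=M^kX,\qquad M=\frac{aI+A}{a+D}.$$

Up to a positive scalar, this covers the aggregations in [ORG] for GCN ($a=D$), GIN with $\epsilon=D/2$ ($a=1+D/2$), and mean GRNN ($a=3D/2$). We study the linear network. Orthogonal weight matrices between layers do not change its inner products. With identity features and identity weights, inserting ReLU changes nothing either.

**Definition 1** (Reconstruction, following [ORG, Proposition 1]). *A node $x$ is correctly ranked if $h_x^\top h_y>h_x^\top h_w$ for every neighbor $y$ and every non-neighbor $w\ne x$. The network reconstructs $G$ if every node is correctly ranked.*

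Let $\Pi=I-\frac1n\mathbf 1\mathbf 1^\top$ and define
$$\beta=\frac{a+2\sqrt q}{a+D}<1,\qquad K_t=\beta^{-t}\,\Pi M^t .$$
"With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$ with $nD$ even. Throughout, $\xi>0$ is an arbitrarily small fixed number, and constants may depend on $D$, $a$ and $\xi$.

## 4 THEORETICAL ANALYSIS FRAMEWORK

We compare $G$ with the infinite $D$-regular tree, keeping track of short cycles. Let $N_r(x,y)$ count the non-backtracking walks of length $r$ from $x$ to $y$, and put $r_*=\lfloor\sqrt{\log n}\rfloor$.

**Definition 2** (Local Prediction). *For a function $\psi$ on the nonnegative integers,*
$$\psi^\#(x,y)=\sum_{r\le r_*}N_r(x,y)\,\psi(r).$$

Let $p_t(r)$ be the entry of $\big((aI+A_{\rm tree})/(a+2\sqrt q)\big)^t$ between two vertices at distance $r$. The spherical function of the tree at its spectral edge is
$$\phi(r)=\Big(1+\frac{q-1}{q+1}\,r\Big)q^{-r/2}.$$
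Finally, let $R(z)=(A/\sqrt q-z)^{-1}$ and $m_n(z)=\frac1n\operatorname{tr}R(z)$.

**Theorem 1.** *(Proof in Appendix A.4) For every $D\ge3$ there is a constant $B$ such that, w.h.p.,*
$$\frac{\operatorname{Im}R_{xy}(z)}{\operatorname{Im}m_n(z)}=\phi^\#(x,y)+O\Big(\frac1{\log n}\Big)$$
*for all nodes $x,y$ and all $z=E+i\eta$ with $E\le2$, $\eta\ge n^{-2/3+\xi}$ and $|z-2|\le(\log n)^{-B}$.*

**Theorem 2.** *(Proof in Appendix A.5) For every $D\ge3$, w.h.p.,*
$$K_t(x,y)=p_t^\#(x,y)+o\big(p_t(0)\big)$$
*uniformly over all nodes $x,y$ and all even $t$ with $2\le t\le n^{2/3-\xi}$. Here $p_t(0)\asymp t^{-3/2}$.*

The exponent has a simple interpretation. After $t$ steps, only eigenvalues within about $1/t$ of the spectral edge matter, and there are about $nt^{-3/2}$ of them. Theorem 2 shows that any positive power of $n$ of these eigenvectors is enough to reproduce the tree geometry at every pair of nodes.

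### 4.1 IDENTITY FEATURES INITIALIZATION

For identity features, $X=I$, the Gram matrix of the embeddings is
$$M^{2k}=\tfrac1n\mathbf 1\mathbf 1^\top+\beta^{2k}K_{2k}.\tag{1}$$

**Theorem 3.** *(Proof in Appendix A.6) Let $D\ge9$. With identity features, w.h.p. the network reconstructs $G$ at every depth $1\le k\le n^{2/3-\xi}$, and at no depth $k\ge n^{2/3}\log^2n$.*

**Proposition 1.** *(Proof in Appendix A.7) Let $3\le D\le8$. There is a constant $k_1$ such that, with identity features, the following hold w.h.p.*

1. *All but at most $\sqrt n$ nodes are correctly ranked at every depth $1\le k\le n^{2/3-\xi}$.*
2. *If $G$ contains a 4-cycle, reconstruction fails at every depth $k_1\le k\le n^{2/3-\xi}$.*

The probability of a 4-cycle tends to $1-e^{-q^4/8}$ (Bollobás, 1980), so the degree condition in Theorem 3 cannot be relaxed. Below degree nine, the two short walks to the opposite corner of a 4-cycle eventually outweigh an edge.

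### 4.2 RANDOM FEATURES INITIALIZATION

We use the Gaussian form of NORF: the entries of $X$ are independent $\mathcal N(0,1/d)$ variables, independent of $G$.

**Theorem 4.** *(Proof in Appendix A.8) Let $D\ge9$. There is a constant $C$ such that the following holds for $C\log n\le d\le n$. Put*
$$k_0=\frac{\log(nd)}{2\log(1/\beta)}.$$
*With NORF, w.h.p. the network reconstructs $G$ at every depth $1\le k\le(1-\xi)k_0$, and at no depth $k\ge(1+\xi)k_0$.*

The failure comes from the mean feature vector. It adds a bias of order $\beta^k/\sqrt{nd}$ to the score of each candidate neighbor, while the signal is of order $\beta^{2k}$, up to powers of $k$. For identity features this bias is exactly zero.

## 5 CENTERED FEATURES FOR DEEP RECONSTRUCTABILITY

### 5.1 CENTERED RANDOM FEATURES

**Definition 3** (Centered NORF). *Centered NORF are the features $\Pi X$, where $X$ is as in Section 4.2.*

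**Theorem 5.** *(Proof in Appendix A.8) Let $D\ge9$. There are constants $C,c>0$ such that, with centered NORF of width $d\ge C\log n$, the following hold w.h.p. At every depth $1\le k\le n^{2/3-\xi}$,*
$$h_x^\top h_y-h_x^\top h_w\ \ge\ c\max_v\|h_v\|^2\ >\ 0$$
*for every node $x$, neighbor $y$ and non-neighbor $w\ne x$. At every depth $k\ge n^{2/3}\log^2n$, reconstruction fails.*

Neither the width nor the relative margin depends on the depth. This matters because the informative part of (1) is exponentially small beside the constant part. Since $\Pi$ commutes with $M$, the theorem also applies when the embeddings are centered and rescaled by a common factor after each layer.

### 5.2 CONNECTION WITH RANDOM WALKS

For $a=D$, the matrix $M$ is the lazy random walk, and $\pi_t(r)=\beta^tp_t(r)$ is its transition probability on the tree. Theorems 2 and 3 then read as follows.

**Corollary 1.** *W.h.p., uniformly over $x,y$ and even $2\le t\le n^{2/3-\xi}$,*
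$$M^t(x,y)=\tfrac1n+\pi_t^\#(x,y)+o\big(\pi_t(0)\big).$$
*If $D\ge9$, then at all these times the $D$ likeliest positions of the walk, other than its starting point, are the neighbors of that point.*

## 6 CONCLUSION

On random regular graphs, inner products retain the exact edge set polynomially long after the embeddings have been smoothed. Random features share this property once they are centered. The results are asymptotic, and we report no experiments. The window between $n^{2/3-o(1)}$ and $n^{2/3}\log^2n$, irregular graphs, and general nonlinear layers remain open.

# A PROOFS

## A.1 NOTATIONS

The eigenvalues of $\hat A=A/\sqrt q$ are $\lambda_1=D/\sqrt q\ge\lambda_2\ge\dots\ge\lambda_n$, with real orthonormal eigenvectors $u_i$. We write $\delta_x$ for a standard basis vector and $B_r(S)$ for the induced ball of radius $r$ around $S$. A directed edge $e$ has tail $e^-$ and head $e^+$. In this appendix, **all walks are non-backtracking**.

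The Kesten–McKay density on $[-2,2]$ is
$$\varrho(\lambda)=\frac{Dq\sqrt{4-\lambda^2}}{2\pi(D^2-q\lambda^2)}.$$
Its Stieltjes transform is $m(z)=-\zeta/(1-\zeta^2/q)$, where $\zeta+\zeta^{-1}=z$ and $|\zeta|<1$. We have $|\zeta-1|\le|z-2|^{1/2}$. We also have $\operatorname{Im}m(E+i\eta)\ge c\sqrt\eta$ for $|E|\le2$ and $0<\eta\le1$.

On the tree, the resolvent entry at distance $r$ is $m(z)(\zeta/\sqrt q)^r$. It is the Stieltjes transform of $\phi_\lambda(r)\varrho(\lambda)$, where the spherical function $\phi_\lambda(r)$ is a polynomial in $\lambda$, is bounded by one in absolute value on $[-2,2]$, and satisfies $\phi_2=\phi$.

## A.2 SUMMARY OF KNOWN RESULTS

Each of the following holds w.h.p.

**(I1) Local structure** (Lubetzky & Sly, 2010, Lemma 2.1; Bauerschmidt et al., 2019, Section 4). Every ball of radius $\lfloor\frac15\log_qn\rfloor$ around a node contains at most one cycle. At most $\sqrt n$ nodes $x$ have a cycle in $B_{r_*}(x)$.

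**(I2) Local law** (Huang & Yau, 2024, Theorem 4.2). Attach infinite trees to the ball of radius $\lfloor\frac1{64}\log_qn\rfloor$ around $\{x,y\}$ to make it $D$-regular. Let $P_{xy}(z)$ be the corresponding resolvent entry of that graph. For some $c>0$, we have $|R_{xy}(z)-P_{xy}(z)|\le n^{-c}$ for all $x,y$, all $|E|\le2$ and all $n^{-2/3}\le\eta\le1$.

**(I3) Delocalization** (Huang & Yau, 2024). For a constant $b\ge1$ and $L=(\log n)^b$, every eigenvector satisfies $\|u_i\|_\infty^2\le L/n$.

**(I4) Rigidity** (Huang et al., 2024, Theorem 1.1). For any fixed $\xi'>0$, each $\lambda_i$ with $i\ge2$ is within $n^{-2/3+\xi'/2}$ of the corresponding quantile of $\varrho$. Consecutive quantiles differ by $O(n^{-2/3})$. Hence the uniform distribution on $\lambda_2,\dots,\lambda_n$ can be coupled with $\varrho$ so that the two values always differ by at most $\tau=n^{-2/3+\xi'}$.

**(I5) Edge gap** (Huang et al., 2024, Theorem 1.2). After scaling by a constant times $n^{2/3}$, the pair $(\lambda_2-2,\lambda_3-2)$ converges to the two largest points of the Airy$_1$ process, which are almost surely distinct. Hence $\lambda_2-\lambda_3\ge n^{-2/3}(\log n)^{-1/2}$.

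## A.3 DETAILED DISCUSSIONS

**Walks near one cycle.** In a tree, two vertices are joined by exactly one walk. Now take a connected graph with one cycle, of length $g$. Let $h$ be the sum of the distances from $x$ and $y$ to the cycle, and let $s\le g/2$ be the distance between their nearest cycle vertices. A walk from $x$ to $y$ is determined by its winding around the cycle, so the lengths of these walks are
$$h+|s+jg|,\qquad j\in\mathbb Z.\tag{2}$$
The one exception is $s=j=0$, where the length is $\operatorname{dist}(x,y)\le h$. In particular, each length occurs at most twice.

The entry $P_{xy}$ is the sum of $m(z)(\zeta/\sqrt q)^{|\gamma|}$ over walks $\gamma$ from $x$ to $y$, because this sum solves the resolvent equation and is square summable. Such walks never enter the attached trees. Thus (I1) and (I2) give
$$R_{xy}(z)=m(z)\sum_{r\le r_*}N_r(x,y)(\zeta/\sqrt q)^r+O(q^{-r_*/2}).\tag{3}$$
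The error is smaller than every power of $1/\log n$. In particular, $m_n=O(1)$.

**The averaged imaginary part.** Shifting $\lambda$ by at most $\tau\le\eta$ multiplies $\eta/|\lambda-z|^2$ by $1+O(\tau/\eta)$. The eigenvalue $\lambda_1$ contributes $O(\eta/n)$ to $\operatorname{Im}m_n$. So (I4), with $\xi'<\xi$, gives
$$\operatorname{Im}m_n(z)=(1+o(1))\operatorname{Im}m(z)\ge c\sqrt\eta\qquad(|E|\le2,\ n^{-2/3+\xi}\le\eta\le1).\tag{4}$$

**The tree kernel.** The next lemma is a standard total positivity argument (Karlin, 1968).

**Lemma 1.** *For $t\ge0$ and $r<s$,*
$$\text{(a)}\ \ p_t(s)\phi(r)\le p_t(r)\phi(s),\qquad\text{(b)}\ \ p_t(s)p_{t+1}(r)\le p_t(r)p_{t+1}(s).$$
*For even $t\ge2$, we have $p_t(1)\ge p_t(0)/a$ and $p_t(0)\asymp t^{-3/2}$. As $t\to\infty$ through even values,*
$$\sum_r\big|p_t(r)/p_t(0)-\phi(r)\big|\to0.\tag{5}$$

*Proof.* We have $(a+2\sqrt q)p_{t+1}=Jp_t$, where
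$$(Jp)(0)=ap(0)+Dp(1),\qquad (Jp)(r)=p(r-1)+ap(r)+qp(r+1)\quad(r\ge1).$$
Also $J\phi=(a+2\sqrt q)\phi$. The matrix $J$ is tridiagonal and nonnegative, and its consecutive principal $2\times2$ minors are $a^2-D$ and $a^2-q$. So all its $2\times2$ minors are nonnegative. Inequalities (a) and (b) hold at $t=0$, and the Cauchy–Binet formula propagates them. By (b), the ratio $p_t(1)/p_t(0)$ is nondecreasing in $t$, and it equals $1/a$ at $t=1$.

For even $t$, put
$$F(\lambda)=\Big(\frac{a+\sqrt q\,\lambda}{a+2\sqrt q}\Big)^t,\qquad\text{so that}\quad 0\le F(\lambda)\le e^{-ct(2-\lambda)}\ \text{ on }[-2,2].\tag{6}$$
Then $p_t(r)=\int F(\lambda)\phi_\lambda(r)\varrho(\lambda)\,d\lambda$. Since $F\ge c$ on $[2-1/t,2]$ and $\varrho$ vanishes like a square root, $p_t(0)\asymp t^{-3/2}$. The probability measure $F\varrho/p_t(0)$ concentrates at $2$, so $p_t(r)/p_t(0)\to\phi(r)$ for each $r$. By (a), these ratios are dominated by the summable sequence $\phi$. This proves (5). $\square$

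## A.4 PROOF OF THEOREM 1

Put $\Lambda=L^{5000}$ and choose $B$ so that $(\log n)^B=\Lambda^2$. Let $\Omega$ be the set of graphs satisfying (I1)–(I4). Write $\nu=\operatorname{Im}m_n(z)$ and $\Gamma=\operatorname{Im}R(z)/\nu$. We show that, for fixed $x,y,z$,
$$\Pr\big(G\in\Omega,\ |\Gamma_{xy}-\phi^\#(x,y)|>C/L\big)\le e^{-cL^2}.\tag{7}$$
On $\Omega$, the entry $\Gamma_{xy}$ is $n^3$-Lipschitz in $z$. Since $L\ge\log n$, a union bound over $x$, $y$ and an $n^{-4}$-net of values of $z$ then proves the theorem.

**Step 1: Vertex and edge vectors.** Let $G\in\Omega$. By (4), $\eta/\nu=O(1/\Lambda)$ and $n\eta\nu\ge\Lambda$. Define
$$g_v=\sqrt{\eta/\nu}\,R\delta_v,\qquad f_e=g_{e^+}-q^{-1/2}g_{e^-}.$$
The identity $\eta R^*R=\operatorname{Im}R$ gives $\langle g_v,g_w\rangle=\Gamma_{vw}$. The matrix $\Gamma$ is positive semidefinite, with eigenvectors $u_i$, trace $n$, and norm at most $1/(\eta\nu)$. Hence (I3) gives
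$$\|g_v\|^2\le L,\qquad\|f_e\|^2\le4L,\qquad\sum_w\Gamma_{vw}^2\le Ln/\Lambda.$$

Moreover, $\frac1n\operatorname{tr}(\hat A\Gamma)=\operatorname{Im}(zm_n)/\nu=2+O(1/\Lambda)$. So, for a uniformly random directed edge $e'$ and any fixed edge $e$,
$$\mathbb E\|f_{e'}\|^2=\kappa+O(1/\Lambda),\qquad\mathbb E|\langle f_{e'},f_e\rangle|^2\le16L/\Lambda,\tag{8}$$
where $\kappa=1+\frac1q-\frac4D=\frac{(q-1)^2}{qD}$.

The resolvent equation gives $\sum_{w\sim v}g_w=2\sqrt q\,g_v+O(\Lambda^{-1/2})$ in norm. Therefore
$$g_v=\frac{\sqrt q}{q-1}\sum_{e^-=v}f_e+O(\Lambda^{-1/2}),\qquad f_e=\frac1{\sqrt q}\sum_{\bar e}f_{\bar e}+O(\Lambda^{-1/2}),\tag{9}$$
where $\bar e$ ranges over the $q$ non-backtracking continuations of $e$.

**Step 2: Expansion to the boundary of a ball.** Call a radius $\ell$ *clean* if every vertex at distance $s\in(\ell,9\ell]$ from $\{x,y\}$ has exactly one neighbor at distance at most $s$.

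Put $\ell_0=\lceil6\log_qL\rceil$. The number of edges minus the number of vertices of $B_s(\{x,y\})$ is nondecreasing in $s$. By (I1), it lies in $\{-2,-1,0\}$ for $s\le729\ell_0$. It is therefore constant on $[\ell,9\ell]$ for some $\ell\in\{\ell_0,9\ell_0,81\ell_0\}$, and that $\ell$ is clean.

Fix one of these three radii and a power of two $\nu_0$. We bound the probability in (7) under the further requirements that $\ell$ is clean and $\nu_0\le\nu<2\nu_0$. As $1/n\le\nu\le n$, summing over these choices costs a factor $O(\log n)$.

Put $Q=q^\ell$, so that $L^6\le Q\le\Lambda^{1/10}$. Let $T=B_\ell(\{x,y\})$, and list the edges directed out of $T$ as $e_1,\dots,e_\mu$, in uniformly random order. Both $|T|$ and $\mu$ are $O(Q)$. For $v\in\{x,y\}$, define
$$w_v(j)=\sum_{\gamma:\ v\to e_j^-\text{ in }T}q^{-|\gamma|/2}.$$
Each such walk has length at least $\ell$, and each length occurs at most twice. Thus $w_v(j)=O(Q^{-1/2})$.

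Start from the first identity in (9), and repeatedly apply the second to every edge whose head is in $T$. At most $2|T|$ walks of each length start at $v$ and stay in $T$. So the remainder tends to zero, and the coefficients of the errors sum to $O(Q)$. We obtain
$$g_v=\frac{\sqrt q}{q-1}\sum_jw_v(j)f_{e_j}+O(Q^{-4}).\tag{10}$$

We also claim that
$$\sum_jw_x(j)w_y(j)=D\sum_{\gamma:\ x\to y\text{ in }T}\phi(|\gamma|)=D\,\phi^\#(x,y)+O(1/L).\tag{11}$$
The left side is a sum over pairs of walks, from $x$ and from $y$, that end by first leaving $T$ along the same edge. Remove their longest common final segment, of length $s\ge1$. What remains is a walk $\gamma$ from $x$ to $y$, of some length $r$, with one marked position. The weight of the pair is $q^{-r/2}q^{-(s-1)}$.

For a given first edge of the common segment, the sum of $q^{-(s-1)}$ is the probability that a non-backtracking random walk eventually leaves $T$. This probability is one, by the bound $2|T|$ above. If $r=0$, there are $D$ choices of first edge. If $r\ge1$, there are $q$ choices at each end of $\gamma$ and $q-1$ at each interior position. In both cases, $\gamma$ contributes $q^{-r/2}(D+r(q-1))=D\phi(r)$.

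This proves the first equality in (11). The second holds because every walk from $x$ of length at most $\ell$ lies in $T$, and longer walks contribute $O(\ell Q^{-1/2})$.

**Step 3: A ghost sample.** Draw independent uniform directed edges $e_1',\dots,e_\mu'$ of $G$. Call them *typical* if the following hold.

1. Their tails have tree neighborhoods of radius $r_*$, and are at distance more than $r_*$ from $T$ and from each other.
2. We have $|\langle f_{e_j'},f_e\rangle|\le Q^{-3}$ for every $j$ and every other edge $e$ among the $2\mu$ listed edges.
3. We have $\big|\sum_jw_x(j)w_y(j)(\|f_{e_j'}\|^2-\kappa)\big|\le1/L$.

Condition 1 fails with probability $o(1)$, by (I1). Condition 2 fails with probability $O(Q^8L/\Lambda)$, by (8) and Markov's inequality. The sum in condition 3 has mean $O(1/\Lambda)$ and variance $O(L^2/Q)$. So, for each $G\in\Omega$, the ghost edges are typical with probability at least $1/2$.

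**Step 4: Deleting the ball and the ghost tails.** Let $U$ consist of $T$ and the ghost tails. For $v\notin U$, define
$$c_v=\sqrt\eta\,(\hat A_{U^c}-z)^{-1}\delta_v,$$
extended by zero on $U$. These vectors depend only on $G-U$.

Suppose that $G\in\Omega$, that $\ell$ is clean, and that the ghost edges are typical. Let $e$ be any of the $O(Q)$ edges directed out of $U$. By cleanliness and condition 1, no walk starting with $e$ returns to $U$ within $8\ell+1$ steps. Consequently,
$$N_r(v,e^+)=N_{r-1}(v,e^-)\qquad(v\in U,\ 1\le r\le8\ell).$$

Put $Y_e=R(\delta_{e^+}-q^{-1/2}\delta_{e^-})$, so that $f_e=\sqrt{\eta/\nu}\,Y_e$. Replacing $\zeta$ by $1$ in the sum in (3) costs $O(1/\Lambda)$. The short walks then cancel, and we get $Y_e(v)=O(Q^{-4})$ for all $v\in U$.

Restrict the equation $(\hat A-z)Y_e=\delta_{e^+}-q^{-1/2}\delta_{e^-}$ to $U^c$ and solve it. This gives
$$\sqrt\nu\,f_e|_{U^c}=c_{e^+}-q^{-1/2}\sum_{\bar e\text{ out of }U}Y_e(\bar e^-)\,c_{\bar e^+}.$$
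The absolute values of the coefficients in the last sum add up to $O(Q^{-3})$. Taking the maximum over $e$ shows first that $\|c_{e^+}\|\le3\sqrt{L\nu}$. It then follows that $\|f_e-c_{e^+}/\sqrt\nu\|=O(\sqrt L\,Q^{-3})$. Hence, for all edges $e,\bar e$ directed out of $U$,
$$\|c_{e^+}\|^2\le18L\nu_0,\qquad\langle f_e,f_{\bar e}\rangle=\nu^{-1}\langle c_{e^+},c_{\bar e^+}\rangle+O(LQ^{-3}).\tag{12}$$

**Step 5: Symmetrization.** In this step we do not assume $G\in\Omega$. A *configuration* consists of $G$, the ordered list $(e_j)$ and the list $(e_j')$. Its probability is proportional to $1/(\mu!\,(nD)^\mu)$. Call it *admissible* if:

- each component of $G[T]$ has at most one cycle;
- the ghost tails are distinct, lie outside $T$, and have no neighbor in $U$;
- no vertex outside $U$ has two neighbors in $U$.

In an admissible configuration, the $2\mu$ heads are distinct and lie outside $U$. The $j$-th *swap* exchanges the heads of $e_j$ and $e_j'$, both in the graph and in the lists. It produces a simple $D$-regular graph and an admissible configuration. It preserves $T$, $G[T]$, $\mu$, the weights $w_v(j)$, and $G-U$. The swaps are commuting involutions. Applying each one independently with probability $1/2$ therefore preserves the measure on admissible configurations.

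Call one of the $2\mu$ heads $v$ *exceptional* if $|\langle c_v,c_{v'}\rangle|>\nu_0Q^{-2}$ for another of these heads $v'$. Swaps do not change the set of exceptional heads. Consider two sets of admissible configurations.

- $\mathcal E_1$: at least $L^2$ heads are exceptional, but no ghost head is.
- $\mathcal E_2$: every head satisfies $\|c_v\|^2\le18L\nu_0$, and
$$\Big|\sum_jw_x(j)w_y(j)\big(\|c_{e_j^+}\|^2-\|c_{(e_j')^+}\|^2\big)\Big|>\nu_0/L.$$

For $\mathcal E_1$ to hold after random swaps, the exceptional heads must lie in different pairs, and each of them prescribes one swap. So $\Pr(\mathcal E_1)\le2^{-L^2}$.

In $\mathcal E_2$, the swaps give independent signs to $O(Q)$ terms of size $O(L\nu_0/Q)$. Hoeffding's inequality gives $\Pr(\mathcal E_2)\le2e^{-cQ/L^4}\le2e^{-cL^2}$.

**Step 6: Conclusion.** Suppose that $G\in\Omega$, that $\ell$ is clean, that $\nu_0\le\nu<2\nu_0$, and that the ghost edges are typical. The configuration is then admissible. By condition 2 and (12), no ghost head is exceptional.

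Suppose also that neither $\mathcal E_1$ nor $\mathcal E_2$ holds. Then fewer than $L^2$ heads are exceptional. Split the sum $\sum_{j,j'}w_x(j)w_y(j')\langle f_{e_j},f_{e_{j'}}\rangle$ into three parts.

- Terms with $j\ne j'$ and both heads exceptional contribute $O(L^4\cdot L/Q)=O(1/L)$.
- The other terms with $j\ne j'$ contribute $O(Q^2\cdot Q^{-1}\cdot Q^{-2})=O(1/Q)$, by (12).
- Terms with $j=j'$ contribute $\kappa\sum_jw_x(j)w_y(j)+O(1/L)$, by (12), condition 3 and the failure of $\mathcal E_2$.

By (10) and (11),
$$\Gamma_{xy}=\frac{q\kappa D}{(q-1)^2}\,\phi^\#(x,y)+O(1/L)=\phi^\#(x,y)+O(1/L).$$
So if a graph meeting our requirements violates this estimate, every typical ghost sample puts it in $\mathcal E_1\cup\mathcal E_2$. By Step 3, such graphs have total probability at most $2\Pr(\mathcal E_1\cup\mathcal E_2)$. This proves (7). $\square$

## A.5 PROOF OF THEOREM 2

Work on the event where (I1)–(I4) hold with $\xi'=\xi/4$, and where Theorem 1 and (4) hold with $\xi/2$ in place of $\xi$. Let $F$ be as in (6), put $\eta=1/(tL^4)$, and define
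$$F_\eta(\lambda)=\frac1\pi\int_{-2}^2\frac{\eta\,F(E)}{(E-\lambda)^2+\eta^2}\,dE.$$

**Smoothing.** We first show that
$$\int|F-F_\eta|\,\varrho=O(t^{-3/2}L^{-2}).\tag{13}$$
The function $\bar F=F\mathbf 1_{[-2,2]}$ has total variation $O(1)$ and integral $O(1/t)$. Translating it by $s$ thus changes it by $O(\min(|s|,1/t))$ in $L^1(\mathbb R)$. Averaging against the Poisson kernel gives $\|\bar F-F_\eta\|_1=O(\eta\log L)$. Where $2-\lambda\le2L^2/t$, we have $\varrho=O(L/\sqrt t)$. This region contributes $O(t^{-3/2}L^{-3}\log L)$.

On the rest of $[-2,2]$, we have $F\le e^{-cL^2}$. Splitting the integral for $F_\eta$ at $E=(\lambda+2)/2$ gives
$$F_\eta(\lambda)\le e^{-cL^2}+O\Big(\frac\eta{t(2-\lambda)^2}\Big).$$
This region contributes $O(t^{-3/2}L^{-5})$, which proves (13).

If $\lambda\in[-2,2]$ and $|\lambda'-\lambda|\le\tau$, then
$$F_\eta(\lambda')=(1+O(\tau/\eta))F_\eta(\lambda),\qquad|F(\lambda')-F(\lambda)|=O\big(t\tau\,e^{-ct(2-\lambda)}\big).$$
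Both $\tau/\eta$ and $t\tau$ are at most $n^{-\xi/4}$. So the coupling in (I4) turns (13) into
$$\frac1n\sum_{i\ge2}|F-F_\eta|(\lambda_i)=O(t^{-3/2}L^{-2}).$$
Now $K_t=\sum_{i\ge2}F(\lambda_i)u_iu_i^\top$, and the entries of $F_\eta(\lambda_1)u_1u_1^\top$ are at most $1/n=o(t^{-3/2})$. Using (I3), we obtain
$$K_t(x,y)=\frac1\pi\int_{-2}^2F(E)\operatorname{Im}R_{xy}(E+i\eta)\,dE+o(t^{-3/2}).\tag{14}$$

**The case $t\le\Lambda^3$.** Substitute (3) into (14). The error in (3) contributes $o(t^{-3/2})$. By (13), each walk of length $r$ contributes
$$\int F_\eta(\lambda)\phi_\lambda(r)\varrho(\lambda)\,d\lambda=p_t(r)+O(t^{-3/2}L^{-2}).$$
There are $O(r_*)=o(L^2)$ such walks, so the claim follows.

**The case $t>\Lambda^3$.** Energies $E<2-L^2/t$ contribute $O(e^{-cL^2}/\eta)$ to (14), which is negligible. All other energies lie in the range of Theorem 1. By that theorem and (4),
$$K_t(x,y)=\big(\phi^\#(x,y)+o(1)\big)\frac1\pi\int_{-2}^2F(E)\operatorname{Im}m(E+i\eta)\,dE+o(t^{-3/2}).$$
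The integral, including the factor $1/\pi$, equals $\int F_\eta\varrho=p_t(0)+o(t^{-3/2})$. Finally, (5) and $N_r\le2$ give $p_t(0)\phi^\#(x,y)=p_t^\#(x,y)+o(p_t(0))$. $\square$

## A.6 PROOF OF THEOREM 3

**Lemma 2.** *Let $D\ge9$, let $t\ge2$ be even, and write $p=p_t$. Suppose that $r_*\ge5$ and that $B_{r_*}(x)$ has at most one cycle. Then every neighbor $y$ and non-neighbor $w\ne x$ of $x$ satisfy*
$$p^\#(x,y)-p^\#(x,w)\ge p(1)/100.$$

*Proof.* We have $\phi(2)/\phi(1)=(3q-1)/(2q^{3/2})$, which decreases in $q$. For $r\ge2$, we have $\phi(r+1)/\phi(r)\le4/(3\sqrt q)$. Since $q\ge8$, Lemma 1(a) gives
$$p(2)\le0.51\,p(1),\qquad p(r+1)\le0.48\,p(r)\quad(r\ge2).$$

Suppose first that $x$ and $w$ are not opposite corners of a 4-cycle. By (2), the lengths of the walks between them split into two sequences, bounded below termwise by $2,5,8,\dots$ and by $3,6,9,\dots$. Hence
$$p^\#(x,w)\le\frac{1.48\,p(2)}{1-0.48^3}\le0.85\,p(1),$$
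while $p^\#(x,y)\ge p(1)$.

Now suppose that they are opposite corners. The walks from $x$ to $w$ have lengths $2,2,6,6,\dots$. Those from $x$ to $y$ have lengths $1,3,5,7,\dots$ if $y$ is on the cycle, and $1,5,5,9,9,\dots$ otherwise. In both cases,
$$p^\#(x,y)-p^\#(x,w)\ge p(1)+2p(5)-2\sum_{j\ge0}p(2+4j)\ge p(1)-2p(2)+0.98\,p(5).$$
This suffices if $p(2)\le0.495\,p(1)$, which always holds for $q\ge9$.

It remains to treat $q=8$ and $p(2)>0.495\,p(1)$. Lemma 1(a) gives $p(0)\ge1.59\,p(1)$. For $s\ge2$, Lemma 1(b) with $r=1$ then gives
$$p(s-1)+8p(s+1)\ge\frac{p(0)+8p(2)}{p(1)}\,p(s)\ge5.55\,p(s).$$
Successively, $p(3)\ge0.44\,p(2)$, $p(4)\ge0.40\,p(3)$ and $p(5)\ge0.38\,p(4)$. So $p(5)\ge0.033\,p(1)$, and the difference is at least $(1-1.02+0.98\cdot0.033)\,p(1)>p(1)/100$. $\square$

**Reconstruction.** Combine Lemmas 1 and 2 with Theorem 2, applied with $\xi/2$. W.h.p., for all $1\le k\le n^{2/3-\xi}$ and all $x,y,w$ as in Definition 1,
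$$K_{2k}(x,y)-K_{2k}(x,w)\ge\frac{p_{2k}(0)}{200a},\qquad\max_vK_{2k}(v,v)=O(p_{2k}(0)).\tag{15}$$
By (1), the network reconstructs $G$.

**Failure.** Let $\theta_i=(a+\sqrt q\lambda_i)/(a+D)$ be the eigenvalues of $M$, and write $u=u_2$. By (I4) and (I5), $|\theta_i|/\theta_2\le1-cn^{-2/3}(\log n)^{-1/2}$ for all $i\ge3$. So for all $k\ge n^{2/3}\log^2n$,
$$\big\|\theta_2^{-k}\,\Pi M^k-uu^\top\big\|\le n^{-10}.\tag{16}$$

The nodes with $u(v)^2\ge1/(2n)$ carry at least half of $\|u\|^2$. By (I3), there are at least $n/(2L)$ of them. After possibly changing the sign of $u$, we can therefore find distinct non-adjacent nodes $x,w$ with $u(w)\ge u(x)\ge(2n)^{-1/2}$.

The average of $u$ over the neighbors of $x$ is $(\sqrt q\lambda_2/D)\,u(x)\le0.95\,u(x)$. So some neighbor $y$ satisfies
$$u(x)u(y)\le u(x)u(w)-\frac1{40n}.\tag{17}$$
By (1) and (16), the node $x$ is incorrectly ranked at all these depths. $\square$

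## A.7 PROOF OF PROPOSITION 1

For $q\ge2$ and $r\ge1$, we have $\phi(r+1)/\phi(r)\le0.89$. Suppose that $B_{r_*}(x)$ is a tree. Then $p_t^\#(x,\cdot)$ equals $p_t(1)$ at neighbors of $x$. By Lemma 1(a), it is at most $0.89\,p_t(1)$ at non-neighbors other than $x$. The first claim follows from $p_t(1)\ge p_t(0)/a$, Theorem 2 and (I1).

For the second claim, let $x,w$ be opposite corners of a 4-cycle, which has no chord by (I1). Let $y$ be a neighbor of $x$ off the cycle. By (2), the difference $\phi^\#(x,y)-\phi^\#(x,w)$ converges to
$$\phi(1)+2\sum_{j\ge1}\phi(1+4j)-2\sum_{j\ge0}\phi(2+4j).$$
To evaluate this, use $\sum_{j\ge0}\phi(r+4j)=\big(\phi(r)+4q^{-r/2}/D^2\big)/(1-q^{-2})$. The limit equals
$$\frac{2\sqrt q(\sqrt q-1)}{(q^2-1)D^2}\Big[\sqrt q\,(q^2-q+2)-(2q^2+3q+1)\Big].$$
For $q=2,\dots,7$, the bracket takes the values
$$4\sqrt2-15,\quad8\sqrt3-28,\quad-17,\quad22\sqrt5-66,\quad32\sqrt6-91,\quad44\sqrt7-120,$$
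all of which are negative. By (5) and Theorem 2, there is a constant $k_1$ such that $K_{2k}(x,y)<K_{2k}(x,w)$ for all $k_1\le k\le n^{2/3-\xi}$. $\square$

## A.8 PROOFS OF THEOREMS 4 AND 5

Condition on a graph satisfying the w.h.p. statements above. At depth $k$, put
$$\tilde h_v=\beta^{-k}X^\top\Pi M^k\delta_v.$$
The embeddings for centered NORF are $\beta^k\tilde h_v$. We prove Theorem 5 first, since Theorem 4 uses it.

**Centered NORF.** For fixed vectors $\mathbf v,\mathbf w$ and $0<\varepsilon<1$, the Gaussian Johnson–Lindenstrauss inequality states that
$$\Pr\big(|\langle X^\top\mathbf v,X^\top\mathbf w\rangle-\langle\mathbf v,\mathbf w\rangle|>\varepsilon\|\mathbf v\|\|\mathbf w\|\big)\le4e^{-c\varepsilon^2d}.$$
Take $\varepsilon$ to be a small constant, and take a union bound over the at most $n^3$ choices of two nodes and a depth. For large enough $C$, (15) gives, w.h.p. and for all $1\le k\le n^{2/3-\xi}$,
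$$\langle\tilde h_x,\tilde h_y\rangle-\langle\tilde h_x,\tilde h_w\rangle\ge\frac{p_{2k}(0)}{400a},\qquad\max_v\|\tilde h_v\|^2=O(p_{2k}(0)).\tag{18}$$
This is the first assertion.

W.h.p. we also have $\|X\|^2\le2n$ and $\|X^\top u\|^2\ge1/2$. By (16), at every depth $k\ge n^{2/3}\log^2n$ the Gram matrix is a positive multiple of $uu^\top+O(n^{-9})$. Reconstruction then fails by (17). This proves Theorem 5.

**Uncentered NORF.** Let $\bar X=X^\top\mathbf 1/n$, so that $h_v=\bar X+\beta^k\tilde h_v$. The Gaussian vector $\bar X$ is independent of $\Pi X$, and w.h.p. $1/(2n)\le\|\bar X\|^2\le2/n$. Condition on such a value. At each depth,
$$b_v=\langle\bar X,\tilde h_v\rangle\sim\mathcal N\big(0,\ \|\bar X\|^2K_{2k}(v,v)/d\big),\qquad\sum_vb_v=0,$$
and
$$\beta^{-k}\big(h_x^\top h_y-h_x^\top h_w\big)=b_y-b_w+\beta^k\big(\langle\tilde h_x,\tilde h_y\rangle-\langle\tilde h_x,\tilde h_w\rangle\big).\tag{19}$$

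Let $k\le(1-\xi)k_0$, which is $O(\log n)$. A Gaussian union bound shows that w.h.p. $|b_v|\le(\log n)/\sqrt{nd}$ for all $v$ and all such $k$. By (18), the last term of (19) is at least $c(nd)^{-1/2+\xi/2}(\log n)^{-3/2}$. So (19) is positive, and the network reconstructs $G$.

Now let $k\ge(1+\xi)k_0$. Let $\sigma_k^2=\max_vK_{2k}(v,v)>0$, attained at $v_k$. Note that $\beta^k\sigma_k\le\theta_2^k$. By the chi-squared tail bound, $\max_v\|\tilde h_v\|^2\le k\sigma_k^2$ except with probability $ne^{-ckd}$. Suppose that this bound holds and that the network reconstructs $G$ at depth $k$.

Choose $y$ minimizing $b_y$. For every $w\ne y$, some neighbor $x$ of $y$ is distinct from $w$ and not adjacent to $w$, since otherwise $B_2(y)$ would contain two cycles. Positivity of (19) then gives $b_w-b_y\le2k\beta^k\sigma_k^2$. As the $b_v$ sum to zero,
$$|b_{v_k}|\le2k\beta^k\sigma_k^2.$$
But $b_{v_k}$ is Gaussian with standard deviation at least $\sigma_k/\sqrt{2nd}$. The probability of reconstruction at depth $k$ is therefore at most
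$$ne^{-ckd}+O\big(k\,\theta_2^k\sqrt{nd}\big).$$
Since $\theta_2=\beta+o(1)$ by (I4), the sum of these bounds over all $k\ge(1+\xi)k_0$ tends to zero. This proves Theorem 4. $\square$
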